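\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathfrak{M}^{2}}
\newcommand{\dB}{\overleftarrow{dB}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\textbf{McKean-Vlasov forward-backward doubly stochastic differential
equations with monotone Lipschitz coefficients:\\
existence and uniqueness by a single contraction}}

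\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Al-Hussein, Ninouh and Gherbal showed that a fully coupled McKean-Vlasov
forward-backward doubly stochastic differential equation (MV-FBDSDE) in a
separable Hilbert space is uniquely solvable on any finite time interval. They
assume square integrable Lipschitz coefficients, a bound $\gamma<1/2$ on certain
Lipschitz constants of the noise coefficients, and a monotonicity condition that
may degenerate in the forward or in the backward variables. This paper gives a
short proof under the same assumptions, without the method of continuation.
It\^o's formula provides a skew-adjoint operator $J$ on the space of integrands
and boundary values. If $\Gamma$ is the Picard map on that space, completing a
square shows that $(I-J)^{-1}(\Gamma-J)$ is a contraction. Existence and
uniqueness then follow from one application of Banach's fixed point theorem.
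\end{abstract}

\textbf{MSC 2020:} 60H10, 47H10.

\textbf{Keywords:} Contraction, existence, forward-backward doubly SDEs, Hilbert
space, McKean-Vlasov, monotonicity condition, skew-adjoint operator, uniqueness.

\section{Introduction}

Backward doubly stochastic differential equations go back to Pardoux and Peng
\cite{PP}, who solved them by Picard iteration in an exponentially weighted norm.
Once a backward equation is coupled with a forward one, this iteration can
diverge. It still works for forward-backward SDEs (FBSDEs) that are weakly coupled
or strongly dissipative; see Pardoux and Tang \cite{PT}. For monotone coupling of
arbitrary strength, the standard tool is the method of continuation of Hu and Peng
\cite{HP}, Yong \cite{Yo}, and Peng and Wu \cite{PW}.

Peng and Shi \cite{PS} carried that method over to doubly stochastic systems.
Zhu and Shi \cite{ZS} and Song and Wang \cite{SW} used it for mean-field versions,
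and it remains the approach of recent work on McKean-Vlasov FBSDEs such as
\cite{FG}. Al-Hussein, Ninouh and Gherbal \cite{ANG} applied it, in separable
Hilbert spaces, to the MV-FBDSDE
\begin{equation}\label{eq:main}
\left\{
\begin{array}{l}
dy_t=f(t,v_t,\PP_{v_t})\,dt+g(t,v_t,\PP_{v_t})\,dW_t-z_t\,\dB_t,\smallskip\\
dY_t=F(t,v_t,\PP_{v_t})\,dt+G(t,v_t,\PP_{v_t})\,\dB_t+Z_t\,dW_t,\smallskip\\
y_0=x,\qquad Y_T=h(y_T,\PP_{y_T}),
\end{array}
\right.
\end{equation}
where $v_t=(y_t,Y_t,z_t,Z_t)$ and $\PP_{v_t}$ is its law. Their main result
\cite[Theorems~3.1 and~3.3]{ANG} is that \eqref{eq:main} has exactly one solution
under the Lipschitz, monotonicity and integrability assumptions
$(\mathbf A_1)$--$(\mathbf A_3)$ recalled below.

Our objective is a simpler proof of this result. We take as unknown the collection
$u$ of boundary values and integrands, so that \eqref{eq:main} reads $u=\Gamma u$.
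The main step is to show that, in a suitable Hilbert norm,
\begin{equation}\label{eq:key}
\|\Gamma u^1-\Gamma u^2\|_*^2\le\rho\,\|u^1-u^2\|_*^2
+2\,\ip{J(u^1-u^2)}{\Gamma u^1-\Gamma u^2}_* ,
\end{equation}
where $\rho<1$ and $J$ is skew-adjoint. The last term is a multiple of the quantity
that the monotonicity condition bounds from below. Moving it to the left and
completing the square shows that $(I-J)^{-1}(\Gamma-J)$ is a contraction.

A proof by continuation needs a family of equations, a solvable first member,
estimates that are uniform along the family, and an induction with a fixed point
argument at every step. In \cite{ANG} there are two such families, the first member
is handled by an earlier existence theorem for coupled systems, and uniqueness is
proved separately. None of these steps occurs here. The two degenerate cases of the
monotonicity condition differ only in the choice of constants, and Gronwall's
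inequality is not used. From stochastic analysis we quote only basic properties of
the It\^o integral and the martingale representation theorem.

Several ingredients are borrowed. The product formula, the linear equations and the
exponential weights of Section~\ref{sec:linear} are those of \cite{PP}; we include
proofs for the Hilbert space setting. Combining the identities for $|y|^2$, $|Y|^2$
and $\ip{y}{Y}$ is the basis of the a priori estimates in the continuation method,
and in particular of Yong's bridges \cite{Yo}. The closest works in spirit are those
of Meynard \cite{Me} and Keyworth \cite{Ke}, which use It\^o duality to obtain a
monotone operator acting on the forward drift. Meynard characterizes solutions as
zeros of a monotone map, for mean-field FBSDEs with additive noise and coefficients
free of $Z$. Keyworth treats a forward equation without noise term, solves the
affine case by a closed range argument, and then uses continuation. Finally,
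iterating with the resolvent of one part of an operator is a classical splitting
device \cite{LM}, also for a skew part \cite{BGN}. Our contribution is the
inequality \eqref{eq:key} and its use in place of continuation.

Section~\ref{sec:2} fixes the setting and the assumptions. Section~\ref{sec:3}
contains the theorem, its proof, and an example in which $\Gamma$ itself is not a
contraction. Section~\ref{sec:4} records a stability estimate and its consequence
for controlled equations.

\section{Notation and Formulation of the Problem}\label{sec:2}

Fix $T>0$ and real separable Hilbert spaces $H$, $E_1$, $E_2$. On a complete
probability space, let $W$ and $B$ be independent cylindrical Wiener processes on
$E_1$ and $E_2$. Let $\F^W_{s,t}$ and $\F^B_{s,t}$ be generated by the null sets
and the increments over $[s,t]$ of $W$ and $B$, respectively, and put
\[
\F_t=\F^W_{0,t}\vee\F^B_{t,T}.
\]
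Integrals against $dW$ are It\^o integrals for the filtration
$(\F^W_{0,t}\vee\F^B_{0,T})_t$. Integrals against $\dB$ are It\^o integrals in
reversed time, for the decreasing family $(\F^W_{0,T}\vee\F^B_{t,T})_t$. Thus the
substitution $t\mapsto T-t$ preserves the setting and exchanges the roles of $W$
and $B$.

Write $H_i=L_2(E_i,H)$ for the space of Hilbert-Schmidt operators, and
$\HH=H\times H\times H_2\times H_1$. The norms and inner products of these spaces
and their products are $|\cdot|$ and $\ip{\cdot}{\cdot}$. For a random variable
$\zeta$ we put
\[
\|\zeta\|=(\E|\zeta|^2)^{1/2}.
\]
For a separable Hilbert space $E$, let $\M(E)$ be the Hilbert space of those
$X\in L^2([0,T]\times\Omega;E)$ for which $X_t$ is $\F_t$-measurable for almost
every $t$. Let $\mathcal P_2(E)$ be the space of probability measures on $E$ with
finite second moment, with the $2$-Wasserstein distance $w_2$.

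The data of \eqref{eq:main} are a point $x\in H$ and mappings
\[
A=(F,f,G,g):\Omega\times[0,T]\times\HH\times\mathcal P_2(\HH)\to\HH,\qquad
h:\Omega\times H\times\mathcal P_2(H)\to H .
\]

\begin{definition}\label{def:sol}
A \emph{solution} of \eqref{eq:main} is a process $v=(y,Y,z,Z)\in\M(\HH)$ such that,
for each $t\in[0,T]$, the variables $y_t,Y_t$ are $\F_t$-measurable and almost surely
\begin{align*}
y_t&=x+\int_0^t f(s,v_s,\PP_{v_s})\,ds+\int_0^t g(s,v_s,\PP_{v_s})\,dW_s
-\int_0^t z_s\,\dB_s,\\
Y_t&=h(y_T,\PP_{y_T})-\int_t^T F(s,v_s,\PP_{v_s})\,ds
-\int_t^T G(s,v_s,\PP_{v_s})\,\dB_s-\int_t^T Z_s\,dW_s .
\end{align*}
\end{definition}

Throughout, $\Delta$ denotes the difference of the values of a quantity at two
arguments labelled $1$ and $2$. The assumptions of \cite{ANG} are the following.

\medskip
$(\mathbf A_1)$ (\textbf{Lipschitz conditions}) There are $C>0$ and $0<\gamma<1/2$
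such that, for all $t$ and all arguments $(v^i,\mu^i)$ of $A$, or $(y^i,\mu^i)$ of
$h$, and with $w=w_2(\mu^1,\mu^2)$,
\begin{gather*}
|\Delta f|,\ |\Delta F|\le C(|\Delta v|+w),\qquad |\Delta h|\le C(|\Delta y|+w),\\
|\Delta g|^2\le C|\Delta(y,Y,Z)|^2+\gamma(|\Delta z|^2+w^2),\\
|\Delta G|^2\le C|\Delta(y,Y,z)|^2+\gamma(|\Delta Z|^2+w^2).
\end{gather*}

$(\mathbf A_2)$ (\textbf{Monotonicity conditions}) There are
$\theta_1,\theta_2,\alpha_1\ge0$, with $\theta_1+\theta_2>0$ and
$\alpha_1+\theta_2>0$, such that for all $t$ and all square integrable
$\HH$-valued random variables $v^1,v^2$,
\begin{gather*}
\E\ip{\Delta A}{\Delta v}\le-\theta_1\|\Delta(y,z)\|^2-\theta_2\|\Delta(Y,Z)\|^2,\\
\E\ip{\Delta h}{\Delta y}\ge\alpha_1\|\Delta y\|^2 .
\end{gather*}
Here $A$ is evaluated at $(t,v^i,\PP_{v^i})$ and $h$ at $(y^i,\PP_{y^i})$.

\medskip
$(\mathbf A_3)$ (\textbf{Integrability}) For all fixed arguments,
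$A(\cdot,v,\mu)\in\M(\HH)$ and $h(y,\mu)\in L^2(\F_T;H)$.

\medskip
Put $L=\max\{1,4C^2,C+\gamma\}$. Since
$w_2(\PP_{\zeta^1},\PP_{\zeta^2})\le\|\Delta\zeta\|$, assumption $(\mathbf A_1)$
gives, for random arguments as in $(\mathbf A_2)$,
\begin{equation}\label{eq:lip}
\begin{gathered}
\|\Delta f\|^2,\ \|\Delta F\|^2\le L\|\Delta v\|^2,\qquad
\|\Delta h\|^2\le L\|\Delta y\|^2,\\
\|\Delta g\|^2\le 2\gamma\|\Delta z\|^2+L\|\Delta(y,Y,Z)\|^2,\\
\|\Delta G\|^2\le 2\gamma\|\Delta Z\|^2+L\|\Delta(y,Y,z)\|^2 .
\end{gathered}
\end{equation}
The coefficients are measurable in $(\omega,t)$ and continuous in the remaining
variables, which range over separable metric spaces. So \eqref{eq:lip} and
$(\mathbf A_3)$ show that $(A(t,v_t,\PP_{v_t}))_t\in\M(\HH)$ for $v\in\M(\HH)$, and
that $h(\zeta,\PP_\zeta)\in L^2(\F_T;H)$ for $\zeta\in L^2(\F_T;H)$. We also fix
the constants
\begin{equation}\label{eq:const}
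\lambda=\frac{4L}{1-2\gamma}>1,\qquad
r=2\gamma+\frac{2L}{\lambda}=\frac{1+2\gamma}{2}<1,\qquad K=e^{2\lambda T}.
\end{equation}

We use the martingale representation theorem in the following form. Let $s<T$, and
let $\G$ be a $\sigma$-field that contains the null sets and is independent of
$\F^W_{s,T}$. Then each $\zeta\in L^2(\G\vee\F^W_{s,T};H)$ can be written as
\begin{equation}\label{eq:mrt}
\zeta=\E[\zeta\,|\,\G]+\int_s^T Z_t\,dW_t ,
\end{equation}
with $Z$ an $H_1$-valued square integrable process, predictable for
$(\G\vee\F^W_{s,t})_t$. For trivial $\G$ see \cite[Chapter~2]{GM}. The general case
follows by the It\^o isometry, because products of a $\G$-measurable indicator and
an $\F^W_{s,T}$-measurable variable span a dense subspace. Conditioning
\eqref{eq:mrt} on $\G\vee\F^W_{s,t}$ and letting $t\downarrow s$ gives the zero-one
law
\begin{equation}\label{eq:01}
\textstyle\bigcap_{t>s}\big(\G\vee\F^W_{s,t}\big)=\G .
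\end{equation}
Both facts hold for any cylindrical Wiener process in place of $W$.

\section{The Existence and Uniqueness Theorem}\label{sec:3}

\begin{theorem}[{\cite[Theorems~3.1 and~3.3]{ANG}}]\label{thm:main}
If $(\mathbf A_1)$--$(\mathbf A_3)$ hold, then \eqref{eq:main} has exactly one
solution in $\M(\HH)$.
\end{theorem}

Section~\ref{sec:linear} collects standard facts on equations with prescribed
integrands. The coupled problem is solved in Section~\ref{sec:proof}.

\subsection{Equations with Prescribed Integrands}\label{sec:linear}

We need It\^o's product formula only after taking expectations.

\begin{proposition}\label{prop:ito}
Let $(\beta,\sigma,\tau)\in\M(H\times H_1\times H_2)$. Suppose that, for every $t$,
$X_t\in L^2(\F_t;H)$ and
\[
X_t=X_0+\int_0^t\beta_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\tau_s\,\dB_s .
\]
If $(X',\beta',\sigma',\tau')$ has the same properties, then
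\[
\E\ip{X_t}{X'_t}=\E\ip{X_0}{X'_0}+\int_0^t\E\big[\ip{X_s}{\beta'_s}
+\ip{\beta_s}{X'_s}+\ip{\sigma_s}{\sigma'_s}-\ip{\tau_s}{\tau'_s}\big]\,ds .
\]
\end{proposition}

\begin{proof}
By polarization we may assume that the two quadruples coincide. Take a partition
$(t_j)$ of $[0,t]$ with mesh $\delta$, and let $V_j,M_j,N_j$ be the increments over
$[t_j,t_{j+1}]$ of the three integrals, in the order written. Then
\[
X_{t_{j+1}}-N_j=X_{t_j}+M_j+V_j .
\]
By the measurability of $X$, the forward increment $M_j$ is orthogonal in $L^2$ to
$X_{t_j}$, and the backward increment $N_j$ is orthogonal to $X_{t_{j+1}}$. Hence
\[
\|X_{t_{j+1}}\|^2-\|X_{t_j}\|^2=\|M_j\|^2-\|N_j\|^2+2\E\ip{X_{t_j}}{V_j}
+2\E\ip{M_j}{V_j}+\|V_j\|^2 .
\]
Sum over $j$ and let $\delta\to0$. The first two terms on the right give
$\int_0^t(\|\sigma_s\|^2-\|\tau_s\|^2)\,ds$ by the It\^o isometry. The third gives
$2\int_0^t\E\ip{X_s}{\beta_s}\,ds$, since $X$ is continuous in $L^2$. The last two
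contribute nothing, by the Cauchy-Schwarz inequality and
$\sum_j\|V_j\|^2\le\delta\int_0^t\|\beta_s\|^2ds$.
\end{proof}

Define the spaces of forward and backward data
\[
\X_1=L^2(\F_0;H)\times\M(H)\times\M(H_1),\qquad
\X_2=L^2(\F_T;H)\times\M(H)\times\M(H_2).
\]
On either space, $\ip{\cdot}{\cdot}_0$ and $\|\cdot\|_0$ denote the product inner
product and its norm. For $p=(\eta,a,b)\in\X_1$ and $q=(\xi,a',b')\in\X_2$ we also
use the equivalent Hilbert norms
\begin{align*}
\|p\|_1^2&=\|\eta\|^2+\int_0^Te^{-2\lambda t}
\big(\lambda^{-1}\|a_t\|^2+\|b_t\|^2\big)\,dt,\\
\|q\|_2^2&=\|\xi\|^2+\int_0^Te^{-2\lambda(T-t)}
\big(\lambda^{-1}\|a'_t\|^2+\|b'_t\|^2\big)\,dt .
\end{align*}
Consider the two uncoupled equations
\begin{align}
y_t&=\eta+\int_0^ta_s\,ds+\int_0^tb_s\,dW_s-\int_0^tz_s\,\dB_s,\label{eq:fwd}\\
Y_t&=\xi+\int_t^Ta'_s\,ds+\int_t^Tb'_s\,\dB_s-\int_t^TZ_s\,dW_s,\label{eq:bwd}
\end{align}
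with solutions understood as in Definition~\ref{def:sol}.

\begin{lemma}\label{lem:linear}
Equations \eqref{eq:fwd} and \eqref{eq:bwd} have unique solutions $(y,z)$ and
$(Y,Z)$, and
\begin{align}
K^{-1}\|y_T\|^2+\int_0^Te^{-2\lambda t}
\big(\lambda\|y_t\|^2+\|z_t\|^2\big)\,dt&\le\|p\|_1^2,\label{eq:en1}\\
K^{-1}\|Y_0\|^2+\int_0^Te^{-2\lambda(T-t)}
\big(\lambda\|Y_t\|^2+\|Z_t\|^2\big)\,dt&\le\|q\|_2^2.\label{eq:en2}
\end{align}
The linear maps $S_1p=(y_T,y,z)\in\X_2$ and $S_2q=(Y_0,Y,Z)\in\X_1$ satisfy
\begin{equation}\label{eq:dual}
\|S_1p\|_0^2\le K\|p\|_1^2,\qquad \|S_2q\|_0^2\le K\|q\|_2^2,\qquad
\ip{S_1p}{q}_0=\ip{S_2q}{p}_0 .
\end{equation}
\end{lemma}

\begin{proof}
For a solution of \eqref{eq:fwd}, Proposition~\ref{prop:ito} gives, for almost
every $t$,
\begin{align*}
e^{2\lambda t}\frac{d}{dt}\big(e^{-2\lambda t}\|y_t\|^2\big)
&=-2\lambda\|y_t\|^2+2\E\ip{y_t}{a_t}+\|b_t\|^2-\|z_t\|^2\\
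&\le\lambda^{-1}\|a_t\|^2+\|b_t\|^2-\lambda\|y_t\|^2-\|z_t\|^2 .
\end{align*}
Integration yields \eqref{eq:en1}, and time reversal yields \eqref{eq:en2}. These
imply uniqueness and the two bounds in \eqref{eq:dual}. The same proposition gives
\[
\E\ip{y_T}{\xi}-\E\ip{\eta}{Y_0}=\int_0^T\E\big[\ip{a_t}{Y_t}+\ip{b_t}{Z_t}
-\ip{y_t}{a'_t}-\ip{z_t}{b'_t}\big]\,dt ,
\]
which is the identity in \eqref{eq:dual}.

By time reversal, it remains to construct a solution of \eqref{eq:bwd}. The variable
$\zeta_s=\xi+\int_s^Ta'_t\,dt+\int_s^Tb'_t\,\dB_t$ is
$\F_s\vee\F^W_{s,T}$-measurable. Put $Y_s=\E[\zeta_s\,|\,\F_s]$. By \eqref{eq:mrt},
\[
\zeta_s=Y_s+\int_s^TZ^s_t\,dW_t ,
\]
where $Z^s_t$ is measurable for $\F_s\vee\F^W_{s,t}=\F_t\vee\F^B_{s,t}$. With
$Z=Z^0$ we have
\[
\int_s^T(Z_t-Z^s_t)\,dW_t=(\zeta_0-\zeta_s)+Y_s-Y_0-\int_0^sZ_t\,dW_t .
\]
The right side is $\F^W_{0,s}\vee\F^B_{0,T}$-measurable, and the left side has
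conditional mean zero given this $\sigma$-field. So both vanish, and $Z=Z^s$ almost
everywhere on $[s,T]\times\Omega$. This proves \eqref{eq:bwd}, which also provides a
continuous version of $Y$. Finally, for almost every $t$, the variable $Z_t$ is
$\F_t\vee\F^B_{s,t}$-measurable for all rational $s<t$. It is therefore
$\F_t$-measurable, by \eqref{eq:01} for the Wiener process
$(B_t-B_{t-s})_{0\le s\le t}$, which is independent of $\F_t$.
\end{proof}

\subsection{Existence and Uniqueness of Solutions of MV-FBDSDEs}\label{sec:proof}

The next lemma takes the place of the continuation argument.

\begin{lemma}\label{lem:fix}
Let $(\X,\ip{\cdot}{\cdot}_*)$ be a real Hilbert space, and let $J$ be a bounded
linear operator on $\X$ with $\ip{Ju}{u}_*=0$ for all $u$. Suppose that
$0\le\rho<1$ and that $\Gamma:\X\to\X$ satisfies \eqref{eq:key} for all
$u^1,u^2\in\X$. Then $\Gamma$ has exactly one fixed point.
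\end{lemma}

\begin{proof}
Put $[u]=\|(I-J)u\|_*$. Since $[u]^2=\|u\|_*^2+\|Ju\|_*^2$, this is an equivalent
norm, and $I-J$ is injective with closed range. A vector $u$ orthogonal to the range
satisfies $\|u\|_*^2=\ip{(I-J)u}{u}_*=0$. So $I-J$ is invertible, and
\[
\Lambda=(I-J)^{-1}(\Gamma-J)
\]
has the same fixed points as $\Gamma$. By \eqref{eq:key},
\[
[\Delta\Lambda]^2=\|\Delta\Gamma-J\Delta u\|_*^2
\le\rho\|\Delta u\|_*^2+\|J\Delta u\|_*^2\le k^2[\Delta u]^2,
\qquad k=\Big(\frac{\rho+\|J\|^2}{1+\|J\|^2}\Big)^{1/2}<1,
\]
where $\|J\|$ is the operator norm. Banach's fixed point theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: the map $\Gamma$.}
For $u=(p,q)\in\X=\X_1\times\X_2$, let $v=v^u$ be the solution of
\eqref{eq:fwd}--\eqref{eq:bwd}. Evaluate $f,g,F,G$ at $(t,v_t,\PP_{v_t})$ and $h$ at
$(y_T,\PP_{y_T})$, and set
\begin{equation}\label{eq:Gamma}
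\Gamma u=(\Gamma_1u,\Gamma_2u)=\big((x,f,g),\,(h,-F,-G)\big)\in\X .
\end{equation}
If $\Gamma u=u$, then $v^u$ solves \eqref{eq:main}. Conversely, let $v$ solve
\eqref{eq:main}, and let $u\in\X$ be the right side of \eqref{eq:Gamma} computed
from $v$. Then $v=v^u$ by uniqueness in Lemma~\ref{lem:linear}, so $\Gamma u=u$. It
is therefore enough to verify the hypotheses of Lemma~\ref{lem:fix}.

\smallskip
\textbf{Step 2: the Lipschitz conditions.}
Fix $u^1,u^2\in\X$ and put
\[
P=\|\Delta y_T\|^2+\int_0^T\|\Delta(y_t,z_t)\|^2dt,\qquad
Q=\int_0^T\|\Delta(Y_t,Z_t)\|^2dt .
\]
By \eqref{eq:dual}, $P\le K\|\Delta p\|_1^2$ and $Q\le K\|\Delta q\|_2^2$. The
constants \eqref{eq:const} satisfy $2\gamma+L/\lambda\le r$ and
$L+L/\lambda\le2L\le r\lambda$. So \eqref{eq:lip} gives, at almost every time,
\begin{align*}
\lambda^{-1}\|\Delta f\|^2+\|\Delta g\|^2
&\le r\big(\lambda\|\Delta y\|^2+\|\Delta z\|^2\big)+2L\|\Delta(Y,Z)\|^2,\\
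\lambda^{-1}\|\Delta F\|^2+\|\Delta G\|^2
&\le r\big(\lambda\|\Delta Y\|^2+\|\Delta Z\|^2\big)+2L\|\Delta(y,z)\|^2 .
\end{align*}
Integrate these against $e^{-2\lambda t}$ and $e^{-2\lambda(T-t)}$, respectively.
Using \eqref{eq:en1}, \eqref{eq:en2} and $\|\Delta h\|^2\le L\|\Delta y_T\|^2$, we
obtain
\begin{equation}\label{eq:two}
\|\Delta\Gamma_1\|_1^2\le r\|\Delta p\|_1^2+2LQ,\qquad
\|\Delta\Gamma_2\|_2^2\le r\|\Delta q\|_2^2+2LP .
\end{equation}

\smallskip
\textbf{Step 3: the monotonicity conditions.}
By $(\mathbf A_2)$,
\[
D:=\E\ip{\Delta h}{\Delta y_T}-\int_0^T\E\ip{\Delta A}{\Delta v_t}\,dt
\ \ge\ \min\{\theta_1,\alpha_1\}\,P+\theta_2\,Q .
\]
Thus $D$ controls at least one of the terms $P,Q$ in \eqref{eq:two}, and we give the
other a small weight. Let $\varepsilon=(1-r)/(4LK)$ and
\[
\|u\|_*^2=m_1\|p\|_1^2+m_2\|q\|_2^2,\qquad
(m_1,m_2,\theta)=
\begin{cases}
(1,\varepsilon,\theta_2)&\text{if }\theta_2>0,\\
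(\varepsilon,1,\min\{\theta_1,\alpha_1\})&\text{if }\theta_2=0.
\end{cases}
\]
Then $\theta>0$. In the first case $Q\le D/\theta$ and $P\le K\|\Delta u\|_*^2$. In
the second, the same holds with $P$ and $Q$ exchanged. Either way
$m_1Q+m_2P\le D/\theta+\varepsilon K\|\Delta u\|_*^2$, and \eqref{eq:two} gives
\begin{equation}\label{eq:almost}
\|\Delta\Gamma\|_*^2\le\rho\,\|\Delta u\|_*^2+\frac{2L}{\theta}\,D,\qquad
\rho=r+2LK\varepsilon=\frac{1+r}{2}<1 .
\end{equation}

\smallskip
\textbf{Step 4: the operator $J$.}
By the Riesz representation theorem and the bounds in \eqref{eq:dual}, the formula
\[
\ip{J(p,q)}{(\tilde p,\tilde q)}_*
=\frac{L}{\theta}\Big(\ip{S_1p}{\tilde q}_0-\ip{S_2q}{\tilde p}_0\Big)
\]
defines a bounded linear operator on $\X$. The identity in \eqref{eq:dual} says that
$\ip{Ju}{u}_*=0$. Since $\Delta\Gamma_1=(0,\Delta f,\Delta g)$ and
$\Delta\Gamma_2=(\Delta h,-\Delta F,-\Delta G)$, we have
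$\ip{J\Delta u}{\Delta\Gamma}_*=LD/\theta$. Hence \eqref{eq:almost} is exactly
\eqref{eq:key}, and Lemma~\ref{lem:fix} finishes the proof.
\end{proof}

\begin{remark}
The variant $(\mathbf A_2)'$ of \cite[Remark~2.2]{ANG} asks that $(-A,-h)$ satisfy
$(\mathbf A_2)$. The theorem holds in that case as well: replace $D$ by $-D$ in
Step~3 and $J$ by $-J$ in Step~4.
\end{remark}

The correction by $J$ cannot be replaced by a better choice of norm.

\begin{example}
Take $H=E_1=E_2=\mathbb R$, $x=0$, $h=0$ and $A(t,v,\mu)=-v$. Then
$(\mathbf A_1)$--$(\mathbf A_3)$ hold with $\theta_1=\theta_2=1$ and $\alpha_1=0$,
and $\Gamma$ is linear. Let $\nu=\pi/(2T)$ and $u=((0,\cos\nu t,0),0)$. Direct
integration gives
\[
\Gamma u=\big(0,(0,\nu^{-1}\sin\nu t,0)\big),\qquad \Gamma^2u=-\nu^{-2}u .
\]
So for $T\ge\pi/2$ there is no norm on $\X$ in which $\Gamma$ is a contraction.
\end{example}

\section{Application to Controlled Equations}\label{sec:4}

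In control problems one compares the states produced by different coefficients. The
usual stability estimate can be read off from the contraction.

\begin{theorem}\label{thm:stab}
Let $(x,A,h)$ and $(\bar x,\bar A,\bar h)$ satisfy $(\mathbf A_1)$--$(\mathbf A_3)$
with the same constants, and let $v$ and $\bar v$ be the corresponding solutions.
There is $c=c(C,\gamma,\theta_1,\theta_2,\alpha_1,T)$ such that
\[
\int_0^T\|v_t-\bar v_t\|^2dt\le c\Big(|x-\bar x|^2
+\|(h-\bar h)(\bar y_T,\PP_{\bar y_T})\|^2
+\int_0^T\|(A-\bar A)(t,\bar v_t,\PP_{\bar v_t})\|^2dt\Big).
\]
\end{theorem}

\begin{proof}
Let $u=\Gamma u$ and $\bar u=\bar\Gamma\bar u$ be the two fixed points. In the
notation of the proof of Lemma~\ref{lem:fix},
$[u-\bar u]\le k[u-\bar u]+[\Lambda\bar u-\bar u]$. Hence
\[
(1-k)\|u-\bar u\|_*\le[\Lambda\bar u-\bar u]
=\|\Gamma\bar u-\bar\Gamma\bar u\|_* .
\]
All weights in $\|\cdot\|_*$ are at most $1$, so the square of the last term is at
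most the expression in parentheses in the statement. By \eqref{eq:dual}, the
integral to be estimated is at most $K\varepsilon^{-1}\|u-\bar u\|_*^2$. Finally,
\eqref{eq:dual} and $\|\cdot\|_0^2\le\lambda K\|\cdot\|_i^2$ give
$\|J\|\le LK\theta^{-1}(\lambda/\varepsilon)^{1/2}$. This bounds $k$ away from $1$
in terms of the listed constants.
\end{proof}

For instance, let $A$ depend also on a control variable in a separable Hilbert space
$U$, and be Lipschitz in it uniformly in the other arguments. Suppose that
$(\mathbf A_1)$--$(\mathbf A_3)$ hold with fixed constants along each admissible
control in $\M(U)$. By Theorems~\ref{thm:main} and~\ref{thm:stab}, each such control
determines a unique state in $\M(\HH)$, and the state is a Lipschitz function of the
control.

\begin{thebibliography}{99}

\bibitem{ANG} A. Al-Hussein, A. Ninouh and B. Gherbal, McKean-Vlasov
forward-backward doubly stochastic differential equations and applications to
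stochastic control, arXiv preprint, June 2024.

\bibitem{BGN} Z.-Z. Bai, G. H. Golub and M. K. Ng, Hermitian and skew-Hermitian
splitting methods for non-Hermitian positive definite linear systems,
\emph{SIAM J. Matrix Anal. Appl.} 24 (2003), 603--626.

\bibitem{FG} C. Feng and C. Garry, Well-posedness of fully coupled McKean-Vlasov
FBSDEs with jumps under full-tuple law dependence, arXiv:2608.23203, 2026.

\bibitem{GM} L. Gawarecki and V. Mandrekar, \emph{Stochastic Differential Equations
in Infinite Dimensions}, Springer, 2011.

\bibitem{HP} Y. Hu and S. Peng, Solution of forward-backward stochastic differential
equations, \emph{Probab. Theory Related Fields} 103 (1995), 273--283.

\bibitem{Ke} M. Keyworth, A class of coupled forward-backward systems under general
filtrations, arXiv:2611.27662, 2026.

\bibitem{LM} P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two
nonlinear operators, \emph{SIAM J. Numer. Anal.} 16 (1979), 964--979.

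\bibitem{Me} C. Meynard, Extragradient methods for mean field games of controls and
mean field type FBSDEs, arXiv:2602.14621, 2026.

\bibitem{PP} E. Pardoux and S. Peng, Backward doubly stochastic differential
equations and systems of quasilinear SPDEs, \emph{Probab. Theory Related Fields}
98 (1994), 209--227.

\bibitem{PT} E. Pardoux and S. Tang, Forward-backward stochastic differential
equations and quasilinear parabolic PDEs, \emph{Probab. Theory Related Fields}
114 (1999), 123--150.

\bibitem{PS} S. Peng and Y. Shi, A type of time-symmetric forward-backward
stochastic differential equations, \emph{C. R. Acad. Sci. Paris, Ser. I} 336 (2003),
773--778.

\bibitem{PW} S. Peng and Z. Wu, Fully coupled forward-backward stochastic
differential equations and applications to optimal control,
\emph{SIAM J. Control Optim.} 37 (1999), 825--843.

\bibitem{SW} J. Song and M. Wang, On mean-field control problems for backward doubly
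stochastic systems, \emph{ESAIM Control Optim. Calc. Var.} 30 (2024), article 20.

\bibitem{Yo} J. Yong, Finding adapted solutions of forward-backward stochastic
differential equations: method of continuation,
\emph{Probab. Theory Related Fields} 107 (1997), 537--572.

\bibitem{ZS} Q. Zhu and Y. Shi, Mean-field forward-backward doubly stochastic
differential equations and related nonlocal stochastic partial differential
equations, \emph{Abstr. Appl. Anal.} 2014, article 194341.

\end{thebibliography}

\end{document}
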